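# Dense Multipliers in the Symmetric Cone Proximal Multiplier Algorithm with the Itakura–Saito Distance

Claude

*Autonomous unpublished manuscript*

**Abstract -** *The symmetric cone proximal multiplier algorithm was stated to generate a bounded sequence whose limit points are saddle points, for a class of proximal distances that contains the Itakura–Saito (log-determinant) distance. We show that both conclusions can fail for this distance when the solutions lie on the boundary, even with exact steps and Slater's condition. If the first cone is non-polyhedral and has rank at least three, we construct a Lipschitz convex problem with one constraint and a unique saddle point, and a starting point, for which the primal iterates converge while every real number is a limit point of the multipliers. Five variables suffice. On orthants of large dimension $n$, the multipliers can remain at distance at least $c\sqrt n$ from the dual solution set forever. We also prove that, under the original assumptions, the iterates grow at most like $\sqrt{\log k}$, an order that is attained, and that the averaged multipliers are bounded and have only optimal limit points.*

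**Keywords -** *Symmetric cone optimization, Proximal method of multipliers, Itakura–Saito distance, Dual convergence, Counterexamples.*

## 1. Introduction

This work examines how much of the convergence theory of the symmetric cone proximal multiplier algorithm (SC-PMA) can hold when the proximal distance comes from the logarithmic barrier.

Let $\mathbb V_1,\mathbb V_2$ be Euclidean Jordan algebras with cones of squares $\mathcal K_1,\mathcal K_2$. The algorithm addresses the problem

$$\min\{f(x)+g(z):\ \mathbb Ax+\mathbb Bz=b,\ x\in\mathcal K_1,\ z\in\mathcal K_2\},\tag{P}$$

where $f,g$ are closed proper convex functions and $\mathbb A,\mathbb B$ are linear maps into $\mathbb R^m$.

The method descends from the predictor-corrector scheme of Chen and Teboulle [2]. Non-Euclidean versions were given by Kyono and Fukushima [3], Auslender and Teboulle [4], and Sarmiento et al. [5]. The symmetric cone version is due to López and Papa Quiroz [6] and Papa Quiroz et al. [1]. The first part of [1, Theorem 3.1] asserts that, under three conditions (B1)–(B3) on the distances, the iterates are bounded and all their limit points are saddle points.

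The Itakura–Saito distance satisfies these conditions, and it is one of the distances proposed in [1] for support vector machines. However, the proof in [1] uses the distance from a solution to the iterates. This is infinite when the solution lies on the boundary, as it always does in that application.

For minimization without multiplier updates, the obstacle is known to cost only a logarithm. De Marchi, Malitsky and Taylor [7] prove a tight $O(\log k/k)$ rate for objective values; see also [8]. Laude [9] proves convergence of a Bregman proximal augmented Lagrangian method, allowing the logarithmic kernel, when a saddle point is interior, and gives ergodic estimates without that restriction. For Bregman proximal methods that keep linear constraints in the subproblems, dual convergence results appear in [10, 11]. Among negative results, Gilbert, Gonzaga and Karas [12] construct ill-behaved central paths, and Bolte and Pauwels [13] construct a kernel for which mirror descent is bounded and does not converge.

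We show that SC-PMA can fail more severely, and with the standard barrier. Under solvability, Slater's condition and the step-size rule of [1], we prove the following.

1. With summable errors, the iterates grow at most like $\sqrt{\nu\log k}$, where $\nu$ is the total rank. The averaged multipliers are bounded and accumulate only at dual solutions (Theorem 3.1). The growth order is attained on a problem with an unbounded solution set (Theorem 4.1).
2. On $\mathbb R^n_+\times\mathbb R^4_+$ with $n$ large, the primal iterates can converge to the unique solution while all multipliers stay at distance at least $c\sqrt n$ from the dual solution set (Theorem 4.2).
3. If $\mathcal K_1$ is non-polyhedral of rank at least three, the multipliers can accumulate at every real number, although the saddle point is unique and the primal iterates converge (Theorem 4.3).

The third statement is the main result. We know of no earlier example of the second or third kind for a proximal multiplier method. The objectives and starting points in these two examples are specially constructed, and the problems are not support vector machines.

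Section 2 fixes notation. Section 3 recalls the algorithm and proves the upper bounds. Section 4 contains the three examples, and Section 5 concludes.

## 2. Preliminaries

We write $\partial_\varepsilon f$ for the $\varepsilon$-subdifferential and $\mathbf 1$ for a vector of ones. The relation $a_k\sim b_k$ means $a_k/b_k\to1$. For convex analysis we follow [14].

### 2.1. Euclidean Jordan Algebra

Each algebra has unit $e$ and carries the inner product $\langle u,v\rangle=\operatorname{tr}(u\circ v)$. We use two standard facts [15].

First, the determinant is homogeneous of degree equal to the rank, and it is monotone on the cone $\mathcal K$.

Second, if $\mathcal K$ is not polyhedral, every Jordan frame $c_1,c_2,\dots$ has a nonzero off-diagonal Peirce space, say $\mathbb V_{12}$. This space contains an element $c_{12}$ with $c_{12}^2=c_1+c_2$, so that $\|c_{12}\|^2=2$. The span of $c_1,c_{12},c_2$ is a subalgebra isomorphic to the algebra $\mathcal S^2$ of real symmetric $2\times2$ matrices.

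### 2.2. Proximal Distances

The Itakura–Saito distance is the Bregman distance of $-\log\det$:

$$H(u,v)=\langle v^{-1},u\rangle-\log\det u+\log\det v-\operatorname{rank}\mathbb V,\qquad u,v\in\operatorname{int}\mathcal K .$$

It equals $+\infty$ elsewhere. It is a proximal distance in the sense of [1, Definition 2.1]. For interior points $u,v,w$ it satisfies the three conditions required in [1]:

- **(B1)** $\langle\nabla_1H(u,v),w-u\rangle=H(w,v)-H(w,u)-H(u,v)$.
- **(B2)** $H(u,\cdot)$ is level bounded.
- **(B3)** If $v^k\in\operatorname{int}\mathcal K$ and $v^k\to v^*$, then $H(u,v^k)\to H(u,v^*)$.

The first is the three-point identity. For the others, let $t_i$ be the eigenvalues of $v$. Then $H(u,v)\ge\sum_i(\lambda_{\min}(u)/t_i+\log t_i)+\text{const}$, which tends to $+\infty$ if some $t_i$ tends to $0$ or to $\infty$.

For $\theta>0$ put

$$H_\theta(u,v)=H(u,v)+\tfrac\theta2\|u-v\|^2,\qquad S_\theta(u)=u^{-1}-\theta u .$$

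Then $\nabla_1H_\theta(u,v)=S_\theta(v)-S_\theta(u)$. In rank one, $S_\theta$ is a decreasing bijection from $(0,\infty)$ onto $\mathbb R$. For $s>0$ its inverse $\psi$ satisfies

$$0<\psi(s)\le s^{-1},\qquad|\psi'(s)|\le s^{-2},\qquad\psi(s)=s^{-1}+O(s^{-3}).\tag{2.1}$$

## 3. Methodology

### 3.1. The Problem

Write $w=(x,z)$ and

$$F(w)=f(x)+g(z),\qquad r(w)=\mathbb Ax+\mathbb Bz-b,\qquad\mathcal L(w,y)=F(w)+\langle y,r(w)\rangle .$$

Let $\mathcal K=\mathcal K_1\times\mathcal K_2$, and let $\nu$ be its rank. As in [1], we assume:

**(A)** Problem (P) has a solution $w^*=(x^*,z^*)$, with value $F^*$.

**(B)** Some $\bar w\in\operatorname{int}\mathcal K\cap\operatorname{ri}\operatorname{dom}F$ satisfies $r(\bar w)=0$.

The dual solution set $Y^*=\{y:\mathcal L(w,y)\ge F^*\text{ for all }w\in\mathcal K\}$ is then nonempty [14, Theorem 28.2].

### 3.2. Algorithm SC-PMA

Start from $w^0\in\operatorname{int}\mathcal K$ and $y^0\in\mathbb R^m$, and put $r^k=r(w^k)$. With the Itakura–Saito distance in both blocks, one iteration reads

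$$\begin{aligned}
&p^{k+1}=y^k+\lambda_kr^k,\\
&S_{\theta_1}(x^{k+1})-S_{\theta_1}(x^k)-\lambda_k\mathbb A^*p^{k+1}\in\lambda_k\partial_{\varepsilon_k}f(x^{k+1}),\\
&S_{\theta_2}(z^{k+1})-S_{\theta_2}(z^k)-\lambda_k\mathbb B^*p^{k+1}\in\lambda_k\partial_{\zeta_k}g(z^{k+1}),\\
&y^{k+1}=y^k+\lambda_kr^{k+1},
\end{aligned}\tag{3.1}$$

with $w^{k+1}\in\operatorname{int}\mathcal K$. We study the infinite sequence, under the following conditions.

**(C)** $\varepsilon_k,\zeta_k\ge0$ and $\sum_k(\varepsilon_k+\zeta_k)<\infty$.

**(D)** The $\lambda_k$ lie in a compact subinterval of $(0,\infty)$. For some $\vartheta>0$, they satisfy $4\lambda_k^2\|\mathbb A\|^2\le\theta_1-\vartheta$ and $4\lambda_k^2\|\mathbb B\|^2\le\theta_2-\vartheta$.

When $\varepsilon_k=\zeta_k=0$, each step solves strongly convex subproblems, so the starting point determines the whole sequence.

### 3.3. Convergence Analysis of Algorithm SC-PMA

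Define

$$E_k(w,y)=H_{\theta_1}(x,x^k)+H_{\theta_2}(z,z^k)+\tfrac12\|y-y^k\|^2 .$$

The basic estimate of [1, 2] remains valid at interior comparison points.

**Lemma 3.1.** *Assume (D). For $w\in\operatorname{int}\mathcal K\cap\operatorname{dom}F$ and $y\in\mathbb R^m$,*

$$\lambda_k\big(\mathcal L(w^{k+1},y)-\mathcal L(w,p^{k+1})\big)\le E_k(w,y)-E_{k+1}(w,y)+\lambda_k(\varepsilon_k+\zeta_k).$$

*Proof.* Let $\Delta=\frac{\theta_1}2\|x^{k+1}-x^k\|^2+\frac{\theta_2}2\|z^{k+1}-z^k\|^2$. By (3.1) and (B1), the quantity $\lambda_k(\mathcal L(w^{k+1},p^{k+1})-\mathcal L(w,p^{k+1}))$ is at most the decrease of the first two terms of $E_k$, plus $\lambda_k(\varepsilon_k+\zeta_k)-\Delta$. Also,

$$\lambda_k\langle y-p^{k+1},r^{k+1}\rangle\le\tfrac12\|y-y^k\|^2-\tfrac12\|y-y^{k+1}\|^2+\tfrac12\|y^{k+1}-p^{k+1}\|^2 .$$

By (D), $\|y^{k+1}-p^{k+1}\|^2=\lambda_k^2\|r^{k+1}-r^k\|^2\le\Delta$. Adding the two estimates proves the lemma. ∎

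Put $\Lambda_k=\sum_{j<k}\lambda_j$ and $(\hat w^k,\hat p^k)=\Lambda_k^{-1}\sum_{j<k}\lambda_j(w^{j+1},p^{j+1})$. The next proof uses the known device of moving the solution slightly into the interior; see [8] and [7, Section 3.2].

**Theorem 3.1.** *Assume (A)–(D), and let $y^*\in Y^*$. Then:*

*(i) $\theta_1\|x^k-x^*\|^2+\theta_2\|z^k-z^*\|^2+\|y^k-y^*\|^2\le2\nu\log k+O(1)$.*

*(ii) $\|r(\hat w^k)\|=O(\sqrt{\log k}/k)$ and $|F(\hat w^k)-F^*|=O(\log k/k)$.*

*(iii) The sequence $\{\hat p^k\}$ is bounded, and its limit points belong to $Y^*$.*

*Proof.* The point $w_k=(1-1/k)w^*+\bar w/k$ is feasible, and $F(w_k)\le F^*+O(1/k)$. Since $\det w_k\ge k^{-\nu}\det\bar w$, we have $E_0(w_k,y^*)\le\nu\log k+O(1)$. Summing Lemma 3.1 gives

$$\sum_{j<k}\lambda_j\big(\mathcal L(w^{j+1},y^*)-F^*\big)+E_k(w_k,y^*)\le\nu\log k+O(1).$$

All terms on the left are nonnegative, and $w_k-w^*=O(1/k)$. This proves (i). Part (ii) follows from $r(\hat w^k)=(y^k-y^0)/\Lambda_k$ and Jensen's inequality.

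For a fixed $w\in\operatorname{int}\mathcal K\cap\operatorname{dom}F$, the same summation gives

$$F(w)+\langle\hat p^k,r(w)\rangle\ge F^*-O(1/k).\tag{3.2}$$

By (B), the residuals of such points cover a neighborhood of $0$ in the subspace $\mathcal R=r(\operatorname{aff}\operatorname{dom}F)$. Apply (3.2) to finitely many points whose residuals are a basis of $\mathcal R$ and its negatives. This bounds the component of $\hat p^k$ in $\mathcal R$. The orthogonal component is bounded because $p^j-y^0\in\mathcal R$ for $j\ge2$.

A limit point $p$ satisfies $\mathcal L(w,p)\ge F^*$ on $\operatorname{int}\mathcal K\cap\operatorname{dom}F$. Convexity along segments ending at $\bar w$ extends this inequality to $\mathcal K$. ∎

## 4. Counterexamples

Fix any $\lambda,\theta_1,\theta_2>0$. An *instance* is a problem satisfying (A), (B) and (D) with $\lambda_k\equiv\lambda$, together with a starting point. Its iterates are given by (3.1) with $\varepsilon_k=\zeta_k=0$.

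**Remark 4.1.** It suffices to build instances for $\lambda=1$ and $\theta_1=\theta_2=\theta$. Indeed, put $\beta_i=\sqrt{\theta_i/\theta}$ and replace the data by

$$f(\beta_1\,\cdot)/\lambda,\quad g(\beta_2\,\cdot)/\lambda,\quad\beta_1\mathbb A/\lambda,\quad\beta_2\mathbb B/\lambda,\quad b/\lambda .$$

Then $(x^k/\beta_1,z^k/\beta_2,y^k)$ satisfies (3.1) with parameters $\lambda,\theta_1,\theta_2$, and $Y^*$ is unchanged.

Below, $\theta\ge9$ is arbitrary, $S=S_\theta$, $\|\mathbb A\|\le1$ and $\|\mathbb B\|\le\sqrt2$, so (D) holds. Since $\theta$ can be as large as we please, replacing the factor $4$ in (D) by a larger constant does not exclude any of the examples.

### 4.1. Example 1: The Growth Order Is Attained

This elementary example calibrates Theorem 3.1(i). It is a counterpart, for iterates, of the tightness result for objective values in [7].

**Theorem 4.1.** *For every $\nu\ge3$ there is an instance on $\mathbb R^{\nu-1}_+\times\mathbb R_+$ with $\theta_1\|x^k\|^2\sim\frac{\nu-2}2\log k$.*

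*Proof.* Let $N=\nu-2$. On $\mathbb R\times\mathbb R^N$ set $f(a,\xi)=\|\xi\|^2/a$ for $a>0$, $f(0,0)=0$, and $f=+\infty$ elsewhere. Take $g=0$ and the constraint $z=1$. Start from $x^0=\mathbf 1$, $z^0=1$, $y^0=0$.

Then $z^k$ and $y^k$ are constant. By symmetry $x^k=(a_k,e_k\mathbf 1)$, where

$$\Big(\frac1{e_{k+1}}-\frac1{e_k}\Big)(1+\theta e_ke_{k+1})=\frac{2e_{k+1}}{a_{k+1}},\qquad(a_{k+1}-a_k)\Big(\theta+\frac1{a_ka_{k+1}}\Big)=\frac{Ne_{k+1}^2}{a_{k+1}^2}.$$

So $e_k$ decreases and $a_k$ increases. Theorem 3.1 gives $1\le a_k=O(\sqrt{\log k})$. Hence $\sigma_k=\sum_{j\le k}1/a_j$ satisfies $\log\sigma_k\sim\log k$.

The first equation forces $e_k\to0$, and then $e_{k+1}^{-2}-e_k^{-2}\sim4/a_{k+1}$. Thus $e_k^{-2}\sim4\sigma_k$. The second equation becomes

$$(a_{k+1}-a_k)\Big(\theta a_{k+1}+\frac1{a_k}\Big)\sim\frac N4\,\frac{\sigma_{k+1}-\sigma_k}{\sigma_{k+1}} .$$

The right side tends to zero, and its partial sums are asymptotic to $\frac N4\log k$. Therefore $a_k\to\infty$, and the left side is asymptotic to $\frac\theta2(a_{k+1}^2-a_k^2)$. Summation completes the proof. ∎

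### 4.2. Example 2: No Limit Point Is a Saddle Point

In the remaining examples we prescribe the trajectory first. We then obtain $f$ as a supremum of affine functions, as in Rockafellar's theorem on cyclic monotonicity [14, Theorem 24.8].

**Theorem 4.2.** *There are absolute constants $c>0$ and $n_0$ with the following property. For every $n\ge n_0$ there is an instance on $\mathbb R^n_+\times\mathbb R^4_+$, with $m=2$, $f$ Lipschitz and $g$ linear, such that $w^k$ converges to the unique solution and*

$$\operatorname{dist}(y^k,Y^*)\ge c\sqrt n\qquad\text{for all }k .$$

*Proof.* Let $N=n-2$ and $R\ge1$. Write $x=(\mathbf 1+a,\xi)\in\mathbb R^2\times\mathbb R^N$. Take $\mathbb B=(I\ \ {-I})$, $g(z)=\frac R2\sum_iz_i$, and the constraint $a+\mathbb Bz=0$. The point with all coordinates equal to $1$ satisfies (B).

We number the iterations from a large index $k_0$, depending on $R$ and $\theta$. The letter $C$ denotes a sufficiently large absolute constant.

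*The trajectory.* Identify $\mathbb R^2$ with $\mathbb C$, and let $Q(t)=Rt^{1+3\mathrm i}/(1+3\mathrm i)$. With $\psi$ acting coordinatewise, define

$$y^k=Q(k)-Q(k-1),\qquad r^k=y^k-y^{k-1},\qquad q^k=2Q(k-1)-Q(k-2),$$

$$z^k=\psi\big(\tfrac R2k\mathbf 1+\mathbb B^*q^k\big),\qquad a^k=r^k-\mathbb Bz^k,\qquad x^k=(\mathbf 1+a^k,\ k^{-1/2}\mathbf 1).$$

Then $r^k$ is the residual of $(x^k,z^k)$, and $p^{k+1}=y^k+r^k=q^{k+1}-q^k$. So all lines of (3.1) hold, except possibly the second. That line requires $G^k=(\gamma^k,d_k\mathbf 1)\in\partial f(x^k)$ for $k>k_0$, where

$$\gamma^k=S(\mathbf 1+a^k)-S(\mathbf 1+a^{k-1})-p^k,\qquad d_k=\frac12\int_{k-1}^k\big(t^{-1/2}+\theta t^{-3/2}\big)\,dt .$$

Since $|q^k|\sim Rk/\sqrt{10}$, the arguments of $\psi$ exceed $Rk/6$. Treat $k$ as a real variable. The derivatives of $Q$ and (2.1) give $|a^k|\le CR/k$ and $|da^k/dk|\le CR/k^2$. For large $k_0$, it follows that $x^k$ is interior and that $|\gamma^k+Rk^{3\mathrm i}|\le CR/k$.

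After enlarging $C$, we obtain for $k_0<j<k$, with $\delta=1-j/k\ge1/(j+1)$,

$$|\gamma^j-\gamma^k|\le CR\delta,\qquad|a^j-a^k|\le\frac{CR\delta}j,\qquad d_j-d_k\ge\frac{j^{-1/2}-k^{-1/2}}2\ge\frac\delta{4\sqrt j}.$$

Choose $R=\sqrt{N/12}\,/C$, which is at least $1$ for $n\ge n_0$. If $j<k$, $j'<k'$ and $j\le2j'$, then

$$\langle G^j-G^k,x^{j'}-x^{k'}\rangle\ge\Big(1-\frac jk\Big)\Big(1-\frac{j'}{k'}\Big)\Big(\frac N{8\sqrt{jj'}}-\frac{C^2R^2}{j'}\Big)\ge0.\tag{4.1}$$

*The objective.* For $k>k_0$ choose affine functions $\ell_k$ with gradients $G^k$ and with $\ell_{k+1}(x^k)=\ell_k(x^k)$. Telescoping gives

$$\ell_l(x^l)-\ell_k(x^l)=\begin{cases}\sum_{j=k}^{l-1}\langle G^j-G^{j+1},x^j-x^l\rangle,&l>k,\\[2pt]\sum_{j=l+1}^{k}\langle G^j-G^k,x^{j-1}-x^j\rangle,&l<k.\end{cases}$$

Both sums are nonnegative by (4.1). Hence $f=\sup_k\ell_k$ is a Lipschitz convex function with $G^k\in\partial f(x^k)$.

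*The solutions.* The iterates converge to $x^*=(\mathbf 1,0)$ and $z^*=0$. The vectors $G^k$ accumulate at every $(\gamma,0)$ with $|\gamma|=R$. Since the subdifferential has a closed graph, $f(x)\ge f(x^*)+R|a|$ for all $x$.

Therefore $(x^*,0)$ is optimal, every solution has $a=0$ and $z=0$, and $[-R/2,R/2]^2\subseteq Y^*$. For $y$ outside this square, $\mathcal L$ is unbounded below in $z$. So $Y^*$ equals the square.

If $\xi\ge0$ and $\xi\ne0$, then for large $k$,

$$f(\mathbf 1,\xi)\ge\ell_k(\mathbf 1,\xi)\ge f(x^*)+d_k\Big(\sum_i\xi_i-Nk^{-1/2}\Big)-O(1/k)>f(x^*),$$

because $d_k\ge\frac12k^{-1/2}$. The solution is thus unique.

Finally, $|y^k|\to R$, while $Y^*$ lies in the disc of radius $R/\sqrt2$. For large $k_0$ we get $\operatorname{dist}(y^k,Y^*)\ge R/4$ for all $k\ge k_0$. ∎

The differences of consecutive iterates tend to zero in this example. So, for every positive tolerance, the stopping test of [1] is met, and it returns a multiplier with error at least $c\sqrt n$.

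### 4.3. Example 3: Every Real Number Is a Limit Point

The construction combines two mechanisms.

The first concerns the constraint $u=z$, with $u,z\ge0$. Its multiplier behaves like the velocity of a particle between two walls. When the walls approach each other, the particle speeds up, as in Fermi acceleration [16].

The second allows one fixed convex function to move the walls together infinitely often. Near a curved boundary, $\langle x^*,x^{-1}\rangle$ can be arbitrarily large while $x$ is close to $x^*$. Pauwels [17] identified the corresponding effect of curvature for kernels that are finite on the boundary. We repeatedly raise this quantity and then spend it on a compression.

#### 4.3.1. The Multiplier Between Two Walls

A *step with speed $v$*, where $|v|\le1$, maps $(u,z,y)\in(0,\infty)^2\times\mathbb R$ to the state $(u^+,z^+,y^+)$ defined by

$$p=y+u-z,\quad S(u^+)=S(u)+2v+p,\quad S(z^+)=S(z)-p,\quad y^+=y+u^+-z^+.\tag{4.2}$$

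Let $W=(S(u)+S(z))/2$. When $W>0$, define $\chi$ by $S(u)=W(1+\chi)$ and $S(z)=W(1-\chi)$. Then

$$W^+=W+v,\qquad W^+\chi^+=W\chi+v+p .$$

Put $U(\chi)=-\log(1-\chi^2)$ and $\Pi=(-1,1)\times\mathbb R$. By (2.1), as $W\to\infty$,

$$\chi^+=\chi+\frac{y+v(1-\chi)}W+O(W^{-2}),\qquad y^+=y-\frac{U'(\chi)}W+O(W^{-2}),$$

uniformly for $(\chi,y)$ in compact subsets of $\Pi$. Up to a second-order error, this is an Euler step of length $1/W$ for the system

$$\dot\chi=y+v(1-\chi),\qquad\dot y=-U'(\chi).\tag{4.3}$$

By the usual Gronwall estimate, the iterates approximate solutions of (4.3) on bounded time intervals as $W\to\infty$.

Solutions of (4.3) satisfy $\ddot\chi+v\dot\chi+U'(\chi)=0$. The energy

$$\mathcal E_v(\chi,y)=U(\chi)+\tfrac12\big(y+v(1-\chi)\big)^2$$

has compact sublevel sets in $\Pi$ and satisfies $\dot{\mathcal E}_v=-v\dot\chi^2$.

For $v>0$, call a state *$v$-stable* if $W>0$ and repeated steps with speed $v$ give $(\chi^k,y^k)\to(0,-v)$.

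**Lemma 4.1.** *Let $v,v'\in(0,1]$ and $M>0$.*

*(i) For each compact $\mathcal Q\subset\Pi$ there are $W_*$ and a compact $\mathcal Q'\subset\Pi$ such that every state with $(\chi,y)\in\mathcal Q$ and $W\ge W_*$ is $v$-stable, and its iterates with speed $v$ remain in $\mathcal Q'$.*

*(ii) There are $\rho\in(0,1)$ and $C\ge1$, depending only on $v,v',M,\theta$, with the following property. From any $v$-stable state at time $0$, take $T$ steps with speed $v$, then $\lceil\rho T\rceil$ steps with speed $-v$, and then steps with speed $v'$. If $T$ is large enough, $y^k$ takes values above $M$ and below $-M$ during the second period, and that period ends in a $v'$-stable state. Moreover,*

$$u^k,z^k\le C/T,\qquad|u^{k+1}-u^k|\le C/T^2\qquad(k\ge T/2).\tag{4.4}$$

*Proof.* (i) Let $\mathcal Q'=\{\mathcal E_v\le1+\max_{\mathcal Q}\mathcal E_v\}$. While the iterates lie in $\mathcal Q'$, Taylor's formula shows that a step increases $\mathcal E_v$ by at most $O(W_k^{-2})$. Since $W_k=W_0+vk$, these bounds sum to less than $1$ if $W_*$ is large. So the iterates stay in $\mathcal Q'$, and their energy converges.

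We have $1/W_k\to0$ and $\sum_k1/W_k=\infty$. The Euler approximation therefore shows that $\mathcal E_v$ is constant along the solution of (4.3) issued from any limit point. On that solution $\dot\chi\equiv0$, so $U'(\chi)=0$. The limit point is thus $(0,-v)$.

(ii) Consider (4.3) with speed $-v$ and initial point $(0,-v)$. Its energy $\mathcal E=\mathcal E_{-v}$ starts at $2v^2>0$ and satisfies $0\le\dot{\mathcal E}\le2v\mathcal E$. The solution therefore exists for all positive times.

If $\mathcal E$ were bounded, the solution through an $\omega$-limit point would have constant positive energy. It would then have $\dot\chi\equiv0$, hence $\chi\equiv0$ and zero energy, a contradiction. So $\mathcal E\to\infty$.

The function $h(\tau)=e^{-v\tau/2}\chi(\tau)$ is a nonzero solution of

$$\ddot h+\Big(\frac2{1-\chi^2}-\frac{v^2}4\Big)h=0 .$$

The coefficient exceeds $1$. By Sturm comparison, $\chi$ has an unbounded sequence of zeros, all simple. At consecutive zeros, $y=v\pm\sqrt{2\mathcal E}$ with alternating signs. Hence $y$ goes above $M$ and below $-M$ before some time $\tau_M$.

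Put $\rho=1-e^{-v\tau_M}$, and let $\mathcal Q\subset\Pi$ be a compact neighborhood of this solution on $[0,\tau_M]$. As $T\to\infty$, stability gives $(\chi^k,y^k)\to(0,-v)$ uniformly for $T/2\le k\le T$. In the second period, the lengths $1/W_k$ tend uniformly to zero, and their sum tends to $-v^{-1}\log(1-\rho)=\tau_M$. For large $T$, the iterates of that period therefore stay in $\mathcal Q$ and pass both levels $\pm M$.

Part (i), with $v'$, applies to the third period. Consequently, for $k\ge T/2$ the iterates lie in a compact subset of $\Pi$ independent of the initial state, and $W_k\ge v(1-\rho)T/2$. Now (4.4) follows from (2.1) and (4.2). ∎

#### 4.3.2. A Path in a Section of the Cone

The matrix $\left(\begin{smallmatrix}1&\xi\\ \xi&\eta\end{smallmatrix}\right)$ is positive definite exactly when $X=(\xi,\eta)$ belongs to $\Omega=\{\eta>\xi^2\}$. On $\Omega$ define

$$\sigma=\frac1{\eta-\xi^2},\qquad\kappa=\xi^2\sigma,\qquad\Sigma(X)=\big(-2\xi(\sigma+\theta),\ \sigma-\theta\eta\big).$$

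The map $-\Sigma$ is the gradient of the strongly convex barrier $-\log(\eta-\xi^2)+\theta\xi^2+\theta\eta^2/2$. So $\Sigma$ is a diffeomorphism from $\Omega$ onto $\mathbb R^2$.

Call a piecewise smooth path in $\Omega\cap\{\xi>0\}$ *descending* if $\dot\xi<0$ and $1<d\log\eta/d\log\xi<3$. Suppose $X$ follows $P=(\xi_P,\eta_P)$ on such a path. Then $(\xi/\xi_P)^3\le\eta/\eta_P\le\xi/\xi_P$, and therefore

$$P-X\in\mathcal C(P):=\{d(\xi_P,t\eta_P):\ d\ge0,\ 1\le t\le3\}.\tag{4.5}$$

This inclusion also holds for $X=0$.

The *edge* from $P'$ to $P$ is the preimage under $\Sigma$ of the segment from $\Sigma(P')$ to $\Sigma(P)$. Its *force* is $\Gamma=\Sigma(P)-\Sigma(P')$. Strict monotonicity of $-\Sigma$ gives

$$\langle\Gamma,X-P\rangle>0\quad\text{for all }X\ne P\text{ on the edge}.\tag{4.6}$$

The edge is *admissible* if it is descending and $\langle\Gamma,\cdot\rangle$ is positive on $\mathcal C(P)\setminus\{0\}$.

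**Lemma 4.2.** *There is $\xi_*>0$ with the following property. Let $P\in\Omega$ satisfy $0<\xi_P\le\xi_*$ and $\kappa(P)\ge1$, and let $L\ge40$. Then a finite chain of at least two admissible edges leads from $P$ to a point $P^+$ with $\xi_{P^+}\le\frac34\xi_P$ and $\kappa(P^+)\ge1$. Moreover:*

*(i) The force of every edge except the last satisfies $\Gamma_1<0<\Gamma_2$.*

*(ii) The last edge has a parametrization $X(s)$, with $s$ decreasing from some $s_0\ge L^2$ to some $s_3\in[15,17]$, such that for a fixed vector $\mathbf n$,*

$$\Sigma(X(s))=\Sigma(X(s_0))+(s_0-s)\mathbf n,$$

$$\langle\mathbf n,X(s)-X(s')\rangle\ge\frac12\Big(\frac1{s'}-\frac1s\Big)\qquad(s\ge s').\tag{4.7}$$

*Proof. Raising $\kappa$.* For $0\le t\le L^2$ consider the curve

$$\xi=\xi_Pe^{-t},\qquad\kappa=\kappa(P)+t,\qquad\eta=\xi^2(1+1/\kappa).$$

It is descending, since $d\log\eta/d\log\xi=2+1/(\kappa^2+\kappa)$. Differentiation gives

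$$\dot\Sigma=\Big(-\frac{2(\kappa+1)}\xi+2\theta\xi,\ \frac{2\kappa+1}{\xi^2}-\theta\dot\eta\Big),\qquad\langle\dot\Sigma,X\rangle=1+\frac1\kappa+2\theta\xi^2-\theta\eta\dot\eta>0 .$$

For small $\xi_*$ we have $\dot\Sigma_1<0<\dot\Sigma_2$. Hence $\langle\dot\Sigma,\cdot\rangle$ is positive on $\mathcal C(X)\setminus\{0\}$.

All these inequalities are strict on a compact interval. Piecewise linear interpolants of $t\mapsto\Sigma(X(t))$ converge uniformly, together with their derivatives. A fine partition therefore gives a chain of admissible edges satisfying (i).

*The last edge.* At the endpoint of this chain, $\kappa\ge L^2+1$. Choose $\delta\in(\xi,3\xi/2)$ such that this endpoint satisfies

$$\sigma(\delta-\xi)-\theta(\xi+\delta\eta)-8/\delta=0.\tag{4.8}$$

Such a $\delta$ exists. The left side is negative at $\delta=\xi$. At $\delta=3\xi/2$ it equals $\xi^{-1}(\kappa/2-16/3-O(\xi_*^2))$, which is positive.

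For this fixed $\delta$, equation (4.8) says that $\Sigma_1+2\delta\Sigma_2=16/\delta$. It describes a line in the $\Sigma$-plane with direction $\mathbf n=(2/\delta,-1/\delta^2)$. In the coordinates $\xi=\delta a$, $\eta=\delta^2Z$, it reads

$$(Z-a^2)(8+\theta\delta^2a+\theta\delta^4Z)=1-a .$$

For $a\in[\frac12,1]$ this equation has exactly one root $Z(a)\ge a^2$. Put $s=\delta^2\Sigma_2$. Along the curve,

$$\frac1s=\frac{1-a}{8+\theta\delta^2a+\theta\delta^4aZ},\qquad\langle\mathbf n,X\rangle=2a-Z .$$

By the implicit function theorem, as $\delta\to0$,

$$Z\to Z_0=a^2+\frac{1-a}8,\qquad\frac1s\to\frac{1-a}8\qquad\text{in }C^1[\tfrac12,1].$$

Follow this curve from the current point, where $a\in(\frac23,1)$, down to $a=\frac12$. Initially $s_0\ge\kappa-1\ge L^2$. The final abscissa is $\delta/2\le\frac34\xi_P$. In the limit $\delta=0$ we have:

- $aZ_0'-Z_0=a^2-\frac18>0$ and $2Z_0-aZ_0'=\frac{2-a}8>0$, so the edge is descending;
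- $-d\langle\mathbf n,X\rangle/d(1/s)=17-16a\ge1$, which gives (4.7) with room to spare;
- at $a=\frac12$, the values $s=16$ and $\kappa=4$, and $\langle\mathbf n,(\xi,t\eta)\rangle=1-\frac{5t}{16}\ge\frac1{16}$ for $t\le3$.

None of these margins depends on $L$. Since $\delta\le\frac32\xi_*$, all assertions hold for a sufficiently small $\xi_*$. ∎

#### 4.3.3. The Objective Function

**Proposition 4.1.** *There are a Lipschitz convex function $f_0:\mathbb R^2\times\mathbb R\to\mathbb R$, points $X^k\in\Omega$, and states $(u^k,z^k,y^k)$, the $k$-th obtained by a step (4.2) with some speed $v_k$, such that:*

*(i) For $k\ge1$, $\big(\Sigma(X^k)-\Sigma(X^{k-1}),\,2v_k\big)\in\partial f_0(X^k,u^k)$ and $|\kappa(X^k)-\kappa(X^{k-1})|\le1$.*

*(ii) $(X^k,u^k,z^k)\to0$, and every real number is a limit point of $\{y^k\}$.*

*(iii) $f_0$ is differentiable at $0$ with zero gradient, and $0$ is its only minimizer in $\overline\Omega\times\mathbb R_+$.*

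*Proof.* **Step 1: the trajectory.** Take $X^0$ with $\xi=\xi_*$ and $\kappa=1$. Take $y^0=0$ and $u^0=z^0$ so small that this state is $1$-stable, by Lemma 4.1(i).

We proceed in stages $j=1,2,\dots$. In stage $j$, set $v=1/j$, $v'=1/(j+1)$ and $M=j$. The stage begins in a $v$-stable state. Take $\rho$ and $C$ from Lemma 4.1(ii), and put

$$L=\max\{4800\,C,\ 4/\rho\}.$$

Apply Lemma 4.2 at the current point. Each edge of the resulting chain is traversed in one *block* of iterations, which has its own integer parameter $T$. A block consists of *pieces*. On a piece, the speed and the increment $\Sigma(X^k)-\Sigma(X^{k-1})$ are constant.

Every edge but the last is traversed in a single piece of $T$ steps with speed $v$. The last edge is traversed in three pieces:

| Piece | Times | Number of steps | Range of $s$ | Speed |
|---|---|---|---|---|
| 1 | $t_0$ to $t_1$ | $T$ | $s_0$ to $L$ | $v$ |
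| 2 | $t_1$ to $t_2$ | $\lceil\rho T\rceil$ | $L$ to $20$ | $-v$ |
| 3 | $t_2$ to $t_3$ | $T$ | $20$ to $s_3$ | $v'$ |

The parameters $T$ are chosen in order. Each must satisfy finitely many conditions, all of which hold for large $T$.

In every block, we require the increments of $\Sigma$ to have norm at most $1/j$, and those of $\kappa$ to have absolute value at most $1$. In the last block of a stage, we also require the conclusions of Lemma 4.1(ii), with time counted from $t_0$. There we further require $C/T$ to be at most $1/j$ and at most the corresponding ratio of the previous stage. Steps 3 and 4 add the remaining conditions.

The speed stays equal to $v'$ from $t_2$ until piece 2 of the next stage. So the bound $u^k,z^k\le C/T$ holds for all $k\ge t_0+T/2$, including all later stages. Lemmas 4.1 and 4.2 now give $(X^k,u^k,z^k)\to0$. The sequence $y^k$ is unbounded in both directions, and its increments $u^k-z^k$ tend to zero. This proves (ii).

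Number all pieces consecutively, with piece $i$ running from time $k_{i-1}$ to time $k_i$. Let $D_i$ be its increment of $\Sigma$, and put $\omega^k=(X^k,u^k)$. Let $\ell_i$ be the affine function with gradient $(D_i,2v_{k_i})$, normalized by

$$\ell_1(\omega^0)=0,\qquad\ell_{i+1}(\omega^{k_i})=\ell_i(\omega^{k_i}).$$

Set $f^k=\ell_i(\omega^k)$ for $k_{i-1}\le k\le k_i$. We shall prove

$$\ell_i(\omega^k)\le f^k\qquad\text{for all }i,k.\tag{4.9}$$

**Step 2: comparison within a three-piece block.** Denote its affine functions by $\ell^{(1)},\ell^{(2)},\ell^{(3)}$ and its increments by $\alpha_1\mathbf n,\alpha_2\mathbf n,\alpha_3\mathbf n$. The table gives

$$T(\alpha_1-\alpha_2)\ge L^2-L-L/\rho\ge L^2/2,\qquad T(\alpha_2-\alpha_3)\ge L-25\ge L/2 .$$

With $\phi=\langle\mathbf n,X\rangle$ and $\phi^k=\langle\mathbf n,X^k\rangle$, we have

$$\begin{aligned}
\ell^{(1)}-\ell^{(2)}&=(\alpha_1-\alpha_2)(\phi-\phi^{t_1})+4v(u-u^{t_1}),\\
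\ell^{(2)}-\ell^{(3)}&=(\alpha_2-\alpha_3)(\phi-\phi^{t_2})-2(v+v')(u-u^{t_2}).
\end{aligned}\tag{4.10}$$

Fix $k\ge t_0$, and put $d_i=\min\{1,|k-t_i|/T\}$ for $i=1,2$. Each piece has at most $T$ steps. So, within the block, the value of $s$ at time $k$ satisfies

$$s\ge L(1+d_1)\ \ (k\le t_1),\qquad s\le L(1-d_1/2)\ \ (k\ge t_1),$$

$$s\ge20(1+d_2)\ \ (k\le t_2),\qquad s\le20-3d_2\ \ (k\ge t_2).$$

For $k\ge t_3$ we have $d_1=d_2=1$, and $\phi^k\le\phi^{t_3}$ by admissibility and (4.5). It follows from (4.7) that $\phi^k-\phi^{t_i}$ has the sign of $t_i-k$, and that

$$|\phi^k-\phi^{t_1}|\ge\frac{d_1}{4L},\qquad|\phi^k-\phi^{t_2}|\ge\frac{d_2}{300}.$$

Thus, at $\omega^k$, the first term in line $i$ of (4.10) has absolute value at least $Ld_i/(600T)\ge8Cd_i/T$.

If $k\ge t_0+T/2$, the second term has absolute value at most $4Cd_i/T$. For $d_i<1$ this follows from the increment bound in (4.4), and for $d_i=1$ from $0<u\le C/T$. If $t_0\le k<t_0+T/2$, the second term of the first line is at least $-4C/T\ge-8Cd_1/T$. Hence, for $i=1,2$,

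$$\ell^{(i)}(\omega^k)\ge\ell^{(i+1)}(\omega^k)\ \ (t_{i-1}\le k\le t_i),\qquad\ell^{(i)}(\omega^k)\le\ell^{(i+1)}(\omega^k)\ \ (k\ge t_i).\tag{4.11}$$

Also, $\phi^{t_1}-\phi^{t_2}\ge1/80$ by (4.7). Add the two lines of (4.10) and use $v\ge v'$. This gives

$$(\ell^{(1)}-\ell^{(3)})(X^k,u)\ge\frac L{160T}-\frac{4C}T>0\qquad(t_0\le k\le t_1,\ u\ge0).\tag{4.12}$$

By (4.11) and (4.12), inequality (4.9) holds whenever piece $i$ and time $k$ belong to the same block.

**Step 3: later iterates.** We claim that

$$\ell_i(\omega^k)\le\ell_{i+1}(\omega^k)\qquad(k\ge k_i).\tag{4.13}$$

For two pieces in one block, this is (4.11). Otherwise the two pieces have the same speed, so

$$\ell_i-\ell_{i+1}=\langle D_i-D_{i+1},X-X^{k_i}\rangle .$$

Here $D_i$ is a positive multiple of the force of an admissible edge ending at $X^{k_i}$. Choose the parameter $T$ of the next block so large that $\langle D_i-D_{i+1},\cdot\rangle$ is still positive on $\mathcal C(X^{k_i})\setminus\{0\}$. Then (4.5) gives (4.13). It also gives

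$$\ell_i(0)<\ell_{i+1}(0)\quad\text{whenever piece }i\text{ ends a block}.\tag{4.14}$$

Chaining the inequalities (4.13) proves (4.9) for $k\ge k_i$.

**Step 4: earlier iterates.** For a block that starts at time $t$ with speed $v$, put $\mu=f^t-2vu^t$. We maintain by induction the property

$$\mu+2vu^k<f^k\qquad(k<t).\tag{4.15}$$

It is vacuous for the first block.

As $T\to\infty$, the first affine function of the block converges pointwise to $\mu+2vu$. In a three-piece block, (4.10) shows that the other two converge to $\mu-2vu$ and $\mu+2v'u$, which are smaller for $u>0$. There are only finitely many $k<t$. So (4.15) gives (4.9) at these times, once $T$ is large.

It remains to pass (4.15) to the next block. Let $\ell$ be the last affine function of the present block and $t'$ its final time. The next block has speed $\tilde v\le v$ and a constant $\tilde\mu$ satisfying $\tilde\mu+2\tilde vu=\ell(X^{t'},u)$ for all $u$. By (4.6),

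$$\tilde\mu+2\tilde vu^k<\ell(\omega^k)\le f^k\qquad(t\le k<t').$$

Moreover, $\tilde\mu<\ell(X^t,0)\le\mu$, where the last inequality uses (4.12) in a three-piece block. So the new inequality also holds for $k<t$. This completes the induction and proves (4.9).

**Step 5: the function.** Put $f_0=\sup_i\ell_i$. The gradients of the $\ell_i$ tend to zero. By (4.9), $f_0$ is finite and Lipschitz, $f_0(\omega^k)=f^k$, and (i) holds.

Letting $k\to\infty$ in (4.13) shows that $\ell_i(0)$ is nondecreasing in $i$. By (4.14), $\ell_i(0)<f_0(0)$ for every $i$. So, for every $I$, we have $f_0=\sup_{i>I}\ell_i$ on some neighborhood of $0$. Hence $f_0$ is differentiable at $0$ with zero gradient. In particular, $0$ is a global minimizer.

The constants $\mu$ decrease strictly to $f_0(0)$. Consider a single-piece block of stage $j$, with initial point $X^t$ and increment $D$. It gives

$$f_0(X,u)>f_0(0)+\langle D,X-X^t\rangle+2u/j .$$

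By admissibility and Lemma 4.2(i), $D$ is a positive multiple of $(-\beta,1)$, where $0<\beta<\eta/\xi$ at the end of the edge. The ratio $\eta/\xi$ decreases along the path and is at most $2\xi$ at the start of each stage. Thus $\beta\to0$ as $j\to\infty$.

Let $(X,u)\in\overline\Omega\times\mathbb R_+$ be nonzero. If $\eta>0$, then $\langle D,X-X^t\rangle>0$ for large $j$. If $\eta=0$, then $X=0$ and $u>0$, and $|\langle D,X^t\rangle|\le\|X^t\|/j<2u/j$ for large $j$. In both cases $f_0(X,u)>f_0(0)$. ∎

**Theorem 4.3.** *Let $\mathcal K_1$ be a non-polyhedral symmetric cone of rank at least three, and let $\mathcal K_2$ be any nonzero symmetric cone. There is an instance with $m=1$ and Lipschitz functions $f,g$ such that:*

*(i) The Lagrangian has a unique saddle point $(x^*,z^*,0)$.*

*(ii) $(x^k,z^k)\to(x^*,z^*)$.*

*(iii) Every real number is a limit point of $\{y^k\}$.*

*Proof.* Choose $c_1,c_2,c_3,c_{12}$ in $\mathbb V_1$ as in Section 2.1, and a primitive idempotent $c'$ in $\mathbb V_2$. Put $e'=e-c_1-c_2-c_3$ and

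$$\iota_1(X,u)=c_1+\xi c_{12}+\eta c_2+uc_3+e',\qquad\iota_2(t)=tc'+(e-c').$$

Let $\mathcal A_1,\mathcal A_2$ be the ranges of these affine maps, and let $\pi$ be the orthogonal projection onto $\mathcal A_1$. Define

$$f(x)=f_0(\iota_1^{-1}\pi x)+\operatorname{dist}(x,\mathcal A_1),\qquad g(z)=\operatorname{dist}(z,\mathcal A_2),$$

and impose the constraint $\langle c_3,x\rangle-\langle c',z\rangle=0$. The pair of unit elements satisfies (B).

A vector $G$ is a subgradient of $f$ at $\iota_1(X,u)$ if two conditions hold: $(\langle G,c_{12}\rangle,\langle G,c_2\rangle,\langle G,c_3\rangle)\in\partial f_0(X,u)$, and the component of $G$ normal to $\mathcal A_1$ has norm at most $1$. Inverting a $2\times2$ matrix gives

$$S(\iota_1(X,u))=(\kappa+1-\theta)c_1+\tfrac12\Sigma_1c_{12}+\Sigma_2c_2+S(u)c_3+(1-\theta)e' .$$

Take the sequences of Proposition 4.1 and map their primal parts by $\iota_1$ and $\iota_2$. By (4.2) and Proposition 4.1(i), the images satisfy (3.1), with the subgradient $0$ for $g$. They are therefore the iterates of the algorithm. This proves (ii) and (iii), with $x^*=\iota_1(0)$ and $z^*=\iota_2(0)$.

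By Proposition 4.1(iii), $x^*$ is the only minimizer of $f$ on $\mathcal K_1$. The point $z^*$ is the only zero of $g$ that is feasible together with $x^*$. So the primal solution is unique, and $0\in Y^*$.

If $y>0$, the Lagrangian decreases when $z^*$ moves in the direction $c'$. If $y<0$, it decreases when $x^*$ moves slightly in the direction $c_3$, because $\nabla f_0(0)=0$. Hence $Y^*=\{0\}$. ∎

The smallest case is $\mathcal K_1=\mathcal S^2_+\times\mathbb R_+$ and $\mathcal K_2=\mathbb R_+$. It has five variables: one three-dimensional second-order cone and two half-lines.

## 5. Conclusion

Conditions (B1)–(B3) do not suffice for the conclusions of [1, Theorem 3.1]. With the Itakura–Saito distance, Theorem 3.1 above gives a valid replacement, and the examples limit how far it can be improved. The order $\sqrt{\nu\log k}$ cannot be lowered. Averaging cannot be removed from the statement about multipliers, even on orthants. When the first cone is non-polyhedral of rank at least three, the unaveraged multipliers can be dense in $\mathbb R$ despite a unique saddle point, exact subproblems and convergent primal iterates.

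The examples do not concern distances that are finite at boundary solutions, such as the Kullback–Leibler distance. They also do not show failure on the quadratic programs of support vector machines. We leave open whether, for the Itakura–Saito distance, the multipliers can be unbounded on orthants, and whether a primal limit point can fail to be optimal.
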